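# A Scaling Law for Generalization to Unseen Environments in Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many heterogeneous environments a federation needs before its policy performs well in a new one. We consider discounted problems with finite state spaces of unrestricted size. The kernels of $K$ agents are drawn independently from an unknown population, and each agent knows its own kernel. Every transition distribution lies in a given compact local covering set, up to relabeling and merging of next states. For each such set with at least two elements, the minimax gap in average return on an unseen environment is $K^{-\theta}$ up to logarithmic factors. The exponent $\theta\in(0,1/2]$ is an explicit function of the discount factor and the Rényi capacities of the set. It equals $1/2$ up to a sharp threshold and is smaller beyond it. Beyond the threshold, the same exponent governs the expected shortfall below the best worst-case return. The law holds for both stationary and history-dependent policies. We also propose FedEQ, which attains the average-return rate without knowing the covering set. On some history-dependent problems, its gap is polynomially smaller than that of the policy maximizing the training return. The results are statistical, and we make no claim of practical running time.

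**Index Terms**—Federated reinforcement learning, heterogeneous environments, covering set, generalization, Rényi capacity.

## 1 Introduction

Federated Reinforcement Learning (FRL) lets several agents train one policy while each interacts with its own environment. In FRL with Environment Heterogeneity (FRL-EH), these environments have different transition dynamics [1], [2]. The trained policy is usually intended for many more environments than took part in training. A controller trained by a few robots, for example, is later installed on a whole fleet.

Hwang and Hong [1] made this goal explicit. They enclosed the local environments in a *covering set*, which allows a fraction $\omega$ of each transition to be redirected among neighboring states. Their algorithm FedRQ converges to the best worst-case policy for that set. They observed that an overly broad set is harmful, and they asked for more efficient ones.

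A basic question remains. Suppose that the covering set does contain every environment that can occur. How many agents are needed to learn a policy that is nearly optimal for the environments that actually occur, and which property of the set decides this number? We show that the property is its capacity as a communication channel, and we determine the resulting exponent.

### 1.1 Related Works

The analyses of QAvg [2] and of federated policy gradient [3] concern the $K$ training environments. FedRQ [1] uses the adjacent uncertainty set of [4], a localized form of the contamination set of [5]. Its guarantee concerns the least favorable member of the covering set. These results do not compare the learned policy with the best policy for a population.

Experiments show that generalization depends strongly on the number of training environments [6], and scaling exponents have been fitted to this dependence [7]. The closest theory is in Bayesian and meta RL. Tamar, Soudry and Zisselman [8] proved generalization bounds by algorithmic stability. Under bounded likelihood ratios, their constants grow exponentially with the horizon. Rimon, Tamar and Adler [9] obtained rates that depend on the dimension and smoothness of the task distribution. Other works use covering-type complexities of the task family [10], [11] or information-theoretic bounds [12]. To our knowledge, no earlier work gives matching upper and lower exponents for a general covering set.

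Our tools come from channel coding. The information measure is Sibson's [13]. Lemma 2 is the argument behind Arimoto's converse [14] and its extension to feedback [15]. Lemma 3 is a quantitative form of the achievability theorem of Dueck and Körner [16]. The same measure describes how well a random codebook approximates an output distribution [17]. FedEQ follows the idea of penalizing by a sample second moment [18], and Lemma 1 uses a standard peeling argument for self-normalized sums [19]. We prove all three lemmas in the form needed here.

### 1.2 Contribution

Our contributions are as follows. All of them concern independently drawn, exactly known kernels on finite state spaces.

- We prove that the minimax gap in average return is $K^{-\theta}$ up to logarithms, for every compact local covering set with at least two elements. Thus about $\varepsilon^{-1/\theta}$ environments are necessary and sufficient for gap $\varepsilon$. When $\theta<1/2$, the same holds for the shortfall below the best worst-case return.
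- For $\theta<1/2$, the lower bound persists when one deterministic stationary policy is optimal in every environment. For history-dependent policies and average return, it holds with only $O(\log K)$ states.
- We propose FedEQ and bound its loss against each policy by the information that this policy reveals about the environment. This bound needs no covering assumption.
- For $\theta<1/2$, we construct history-dependent problems on which maximizing the training return loses about $K^{-\theta}$, while FedEQ loses at most about $K^{-1/2}$.
- We evaluate the exponent for the covering set of [1]. With a uniform center on $N$ neighbors, $\theta=1/2$ exactly when $(N-1)\omega^2\le\gamma^{-2}-1$, where $\gamma$ is the discount factor.

### 1.3 Outline

Section 2 defines the problem. Section 3 states the scaling law, presents FedEQ and proves the upper bounds. Section 4 proves the lower bounds. Section 5 treats specific covering sets, and Section 6 concludes.

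## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\Delta(\mathcal Y)$ for the distributions on a finite set $\mathcal Y$. Logarithms are natural, and $K\ge2$ throughout.

### 2.1 FRL-EH with a Population of Environments

Fix $\gamma\in(0,1)$. A *problem* consists of a finite state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, an initial distribution $d_0$, and a distribution $\mu$ over transition kernels. The normalized return and its population average are

$$
\mathcal L(\pi|P)=(1-\gamma)\,\mathbb E_{\pi,P}\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad J(\pi)=\mathbb E_{P\sim\mu}\,\mathcal L(\pi|P).
$$

The class $\Pi$ is either the class of stationary policies or the class of all history-dependent policies. Both allow randomization.

Agent $k\in[K]$ holds a kernel $P_k$, drawn independently from $\mu$. As in the tabular analyses of [1], [2], it knows this kernel exactly. A *learner* maps $P_1,\dots,P_K$ to a policy, possibly at random. It knows everything about the problem except $\mu$. Our lower bounds therefore also apply under limited communication or limited sampling.

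We measure performance on a fresh environment in two ways:

$$
\Delta_{\rm avg}(\pi)=\sup_{\pi'\in\Pi}J(\pi')-J(\pi),\qquad
\Delta_{\rm wc}(\pi)=\mathbb E_{P\sim\mu}\big(v^\star-\mathcal L(\pi|P)\big)_+ .
$$

Here $v^\star=\sup_{\pi'\in\Pi}\inf_{P\in\operatorname{supp}\mu}\mathcal L(\pi'|P)$ is the best worst-case return. The second gap averages the shortfall because a very rare environment may never be sampled.

Let $\mathcal H_t$ be the set of histories $h=(s_0,a_0,\dots,s_t)$, and let $h_i$ be the prefix of $h$ ending at $s_i$. Define

$$
w_P(h)=d_0(s_0)\prod_{i<t}P(s_{i+1}|s_i,a_i),\qquad \pi[h]=\prod_{i<t}\pi(a_i|h_i),
$$

and $r^\pi(h)=\sum_a\pi(a|h)\,r(s_t,a)$. Then

$$
\mathcal L(\pi|P)=(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{h\in\mathcal H_t}\pi[h]\,w_P(h)\,r^\pi(h),\qquad \sum_{h\in\mathcal H_t}w_P(h)=A^t. \tag{1}
$$

### 2.2 The Covering Set of FedRQ

Let $\bar P$ be a reference kernel, and let $\mathcal N^s$ be the set of states that it can reach from $s$ in one step. The covering set of [1], [4] consists of the kernels with

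$$
P(\cdot|s,a)\in\{(1-\omega)\bar P(\cdot|s,a)+\omega q:\ q\in\Delta(\mathcal N^s)\}\quad\text{for all }(s,a). \tag{2}
$$

FedRQ takes $\bar P$ to be the average of the local kernels and optimizes against (2). QAvg corresponds to $\omega=0$. We treat (2) as one example of a restriction on the population.

## 3 Main Idea

A trajectory carries information about the environment that produced it. Eventually it may point to a part of the population that no agent represents, and the training data then cannot determine the right action. The covering set limits how fast this information arrives, while discounting limits the cost of a late mistake. The exponent comes from the balance of these two effects.

### 3.1 Capacity of a Covering Set

A *local covering set* is a nonempty compact set $\mathcal W\subseteq\Delta(\mathcal Y)$ with $\mathcal Y$ finite. For $\rho\in[0,1/2]$, put $\alpha=1/(1-\rho)\in[1,2]$ and define

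$$
G_{\mathcal W}(\rho)=\max_{\lambda}\sum_{y\in\mathcal Y}\big(\mathbb E_{W\sim\lambda}W(y)^\alpha\big)^{1/\alpha}, \tag{3}
$$

where $\lambda$ ranges over distributions on $\mathcal W$. For $\rho>0$, the number $\rho^{-1}\log G_{\mathcal W}(\rho)$ is the Rényi capacity of order $\alpha$.

By compactness and Carathéodory's theorem, a finitely supported $\lambda$ attains the maximum. The function $G_{\mathcal W}$ is continuous and nondecreasing, with $G_{\mathcal W}(0)=1$. Hence the exponent

$$
\theta=\max\{\rho\in[0,1/2]:\ \gamma\,G_{\mathcal W}(\rho)\le1\} \tag{4}
$$

is positive, and $\gamma G_{\mathcal W}(\theta)=1$ whenever $\theta<1/2$.

For a problem, let $\mathcal P^{(s,a)}=\{P(\cdot|s,a):P\in\operatorname{supp}\mu\}$.

**Assumption 1 (Type $\mathcal W$).** For each $(s,a)$ there is a map $f:\mathcal Y\to\mathcal S$ such that every member of $\mathcal P^{(s,a)}$ is the image under $f$ of a member of $\mathcal W$.

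By Minkowski's inequality, merging outputs does not increase (3). Assumption 1 therefore gives

$$
G_{\mathcal P^{(s,a)}}(\rho)\le G_{\mathcal W}(\rho)\quad\text{for all }(s,a). \tag{5}
$$

Let $\mathcal E_K^{\rm avg}$ be the infimum, over learners with output $\hat\pi\in\Pi$, of the supremum of $\mathbb E\,\Delta_{\rm avg}(\hat\pi)$ over problems of type $\mathcal W$ with $A$ actions. Define $\mathcal E_K^{\rm wc}$ in the same way.

**Theorem 1 (Scaling law).** Fix $\gamma$, $A$, either policy class, and a local covering set $\mathcal W$ with at least two elements. For all sufficiently large $K$,

$$
\frac{c\,K^{-\theta}}{\sqrt{\log K}}\ \le\ \mathcal E_K^{\rm avg}\ \le\ C\sqrt{\frac{\log A}{1-\gamma}}\ (\log K)^{3/2}\,K^{-\theta}.
$$

Here $C$ is absolute, and $c>0$ depends only on $\mathcal W$ and $\gamma$. The upper bound also holds for $\mathcal E_K^{\rm wc}$, and so does the lower bound if $\theta<1/2$.

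The upper bounds follow from (5) and Theorem 2(b) with $\rho=\theta$. The lower bounds follow from Theorem 3(a) and (c).

### 3.2 The Proposed FedEQ

FedEQ, short for federated effective-size Q-iteration, weights each agent by how well its environment explains the current history. It becomes more pessimistic as fewer agents explain that history. Set

$$
T=\Big\lceil\frac{\log K}{1-\gamma}\Big\rceil,\qquad c_t=1+\sqrt{8\log(KA^t)} .
$$

Then $\gamma^T\le1/K$ and $(1-\gamma)T\le1+\log K$.

**Local update:** Agent $k$ computes $w_k(h)=w_{P_k}(h)$ for all $h\in\mathcal H_t$ with $t<T$. We write $w(h)=(w_1(h),\dots,w_K(h))$.

**Global update:** The server collects the sums $\sum_kw_k(h)$ and $\sum_kw_k(h)^2$. For $h\in\mathcal H_t$, it forms the empirical weight, the effective number of agents, and the robustness level:

$$
\hat m(h)=\frac{\|w(h)\|_1}{K},\qquad K_{\rm eff}(h)=\frac{\|w(h)\|_1^2}{\|w(h)\|_2^2},\qquad \omega(h)=\min\Big\{1,\frac{c_t}{\sqrt{K_{\rm eff}(h)}}\Big\}.
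$$

If $w(h)=0$, it sets $\omega(h)=1$. The output $\hat\pi$ maximizes over $\Pi$ the function

$$
\underline J(\pi)=(1-\gamma)\sum_{t<T}\gamma^t\sum_{h\in\mathcal H_t}\pi[h]\,(1-\omega(h))\,\hat m(h)\,r^\pi(h).
$$

For history-dependent policies, $\hat\pi$ is greedy for the backward recursion

$$
Q(h,a)=(1-\omega(h))\,r(s_t,a)+\gamma\sum_{s'}\frac{\hat m(h,a,s')}{\hat m(h)}\max_{a'}Q\big((h,a,s'),a'\big),
$$

where the last sum is omitted at $t=T-1$. Actions are arbitrary if $\hat m(h)=0$ or $t\ge T$.

**Remark 1.** FedEQ uses one round of aggregation and no knowledge of $\mathcal W$. With at most $N$ successors per state-action pair, its table has $O(|\operatorname{supp}d_0|\,(AN)^T)$ entries. For fixed $\gamma$, $A$ and $N$, the factor $(AN)^T$ is polynomial in $K$, but its degree can be large. We do not claim a formal privacy guarantee.

### 3.3 Theoretical Analysis

For a distribution $\nu$ over kernels, define

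$$
\Gamma_t^\pi(\rho;\nu)=\sum_{h\in\mathcal H_t}\pi[h]\,\big(\mathbb E_{P\sim\nu}\,w_P(h)^\alpha\big)^{1/\alpha}.
$$

For $\rho>0$, the number $\rho^{-1}\log\Gamma_t^\pi(\rho;\nu)$ is Sibson's information of order $\alpha$ between the environment and the history generated by $\pi$.

**Theorem 2 (Upper bounds).** Consider any problem and any $\rho\in[0,1/2]$.

(a) For every $\pi\in\Pi$, the output of FedEQ satisfies

$$
J(\pi)-\mathbb E\,J(\hat\pi)\le c_T\,K^{-\rho}\,(1-\gamma)\sum_{t<T}\gamma^t\,\Gamma_t^\pi(\rho;\mu)+\frac5K .
$$

(b) Suppose that $\gamma\,G_{\mathcal P^{(s,a)}}(\rho)\le1$ for all $(s,a)$. Let $\tilde\pi$ maximize $\min_k\mathcal L(\pi|P_k)$ over $\Pi$. Then both $\mathbb E\,\Delta_{\rm avg}(\hat\pi)$ and $\mathbb E\,\Delta_{\rm wc}(\tilde\pi)$ are at most

$$
2c_T(1+\log K)\,K^{-\rho}+5/K .
$$

*Proof.* We use Lemmas 1 and 2, which follow this proof.

(a) Put $m(h)=\mathbb E_\mu w_P(h)$ and

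$$
\underline m(h)=(1-\omega(h))\,\hat m(h)=\frac1K\big(\|w(h)\|_1-c_t\|w(h)\|_2\big)_+ .
$$

For $h\in\mathcal H_t$, Lemma 1 with $b=c_t-1$ gives

$$
\mathbb E\,(\underline m(h)-m(h))_+\le4\sqrt K\,(KA^t)^{-3/2}\,m(h)\le\frac{4\,m(h)}{KA^t}.
$$

We have $0\le\pi[h]\,r^\pi(h)\le1$, and the rewards omitted from $\underline J$ are nonnegative. Thus (1) yields

$$
\mathbb E\sup_{\pi}\big(\underline J(\pi)-J(\pi)\big)\le(1-\gamma)\sum_{t<T}\gamma^t\sum_{h\in\mathcal H_t}\frac{4\,m(h)}{KA^t}\le\frac4K. \tag{6}
$$

For the other direction, $\alpha\le2$ and Jensen's inequality give

$$
\mathbb E\|w(h)\|_2\le\mathbb E\|w(h)\|_\alpha\le K^{1-\rho}\big(\mathbb E_\mu w_P(h)^\alpha\big)^{1/\alpha}.
$$

Since $\underline m(h)\ge\hat m(h)-c_T\|w(h)\|_2/K$, every fixed $\pi$ satisfies

$$
\mathbb E\,\underline J(\pi)\ge J(\pi)-\gamma^T-c_TK^{-\rho}(1-\gamma)\sum_{t<T}\gamma^t\,\Gamma_t^\pi(\rho;\mu). \tag{7}
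$$

Combining (6), (7) and $\underline J(\hat\pi)\ge\underline J(\pi)$ proves (a).

(b) Lemma 2 gives $\gamma^t\Gamma_t^\pi(\rho;\mu)\le1$, so the claim for $\hat\pi$ follows from (a).

For $\tilde\pi$, let $\phi(z)=(v^\star-z)_+$. Almost surely every $P_k$ lies in $\operatorname{supp}\mu$, so $\min_k\mathcal L(\tilde\pi|P_k)\ge v^\star$. Hence $\phi(\mathcal L(\tilde\pi|P_k))=0$ for all $k$. Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. Symmetrization and contraction for the 1-Lipschitz function $\phi$ [20, Ch. 26] give

$$
\begin{aligned}
\mathbb E\,\Delta_{\rm wc}(\tilde\pi)
&\le\mathbb E\sup_\pi\Big[\mathbb E_\mu\,\phi(\mathcal L(\pi|P))-\frac1K\sum_k\phi(\mathcal L(\pi|P_k))\Big]\\
&\le\frac2K\,\mathbb E\sup_\pi\sum_k\sigma_k\,\mathcal L(\pi|P_k).
\end{aligned}\tag{8}
$$

Condition on the kernels and put $S(h)=\sum_k\sigma_kw_k(h)$. For $h\in\mathcal H_t$,

$$
S(h)_+\le c_t\|w(h)\|_2+\|w(h)\|_1\,\mathbf 1\{S(h)>c_t\|w(h)\|_2\}.
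$$

For the first term, apply Lemma 2 to the empirical distribution of the kernels. For every $\pi$, it gives

$$
\sum_{h\in\mathcal H_t}\pi[h]\,\|w(h)\|_2\le\sum_{h\in\mathcal H_t}\pi[h]\,\|w(h)\|_\alpha\le K^{1-\rho}\gamma^{-t}.
$$

In the second term, Hoeffding's inequality bounds the probability of the event by $e^{-c_t^2/2}\le1/(KA^t)$. By (1), the sum of the second term over all of $\mathcal H_t$ has expectation at most $1$. The times $t\ge T$ contribute at most $K\gamma^T\le1$. Therefore

$$
\mathbb E\sup_\pi\sum_k\sigma_k\,\mathcal L(\pi|P_k)\le c_T(1+\log K)\,K^{1-\rho}+2 .
$$

Substituting this into (8) completes the proof. ∎

**Lemma 1.** Let $X_1,\dots,X_K$ be independent, identically distributed and nonnegative, with finite mean $m$. For every $b>0$,

$$
\mathbb E\Big(\frac{\|X\|_1-(1+b)\|X\|_2}{K}-m\Big)_+\le4\sqrt K\,e^{-3b^2/16}\,m .
$$

*Proof.* The case $m=0$ is trivial, so we rescale to $m=1$. Let $E$ be the event that the expression in parentheses is positive. By symmetry, the left side is at most $\mathbb E[X_1\mathbf 1_E]$.

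Put $Y=\sum_{k\ge2}X_k$ and $Z=(\sum_{k\ge2}X_k^2)^{1/2}$. Since $(1+b)\|X\|_2\ge X_1+bZ$, the event $E$ is contained in $E'=\{Y-K>bZ\}$. This event is independent of $X_1$, so it suffices to bound $\Pr(E')$.

On $E'$ we have $Z\ge Y/\sqrt K\ge1$. For $j\ge0$, let $E_j=E'\cap\{2^j\le Z<2^{j+1}\}$. The inequality $e^{x-x^2/2}\le1+x$ for $x\ge0$ implies

$$
\mathbb E\exp\big(\eta(Y-K)-\eta^2Z^2/2\big)\le1\quad\text{for every }\eta\ge0 .
$$

Take $\eta=b\,2^{-j-1}$. On $E_j$, the exponent is at least $b^2(u-u^2/2)$, where $u=Z/2^{j+1}\in[1/2,1)$. Thus $\Pr(E_j)\le e^{-3b^2/8}$.

Since $Y\ge Z$, Markov's inequality also gives $\Pr(E_j)\le K2^{-j}$. The geometric mean of the two bounds is $\sqrt K\,2^{-j/2}e^{-3b^2/16}$. Summing over $j$ proves the lemma. ∎

**Lemma 2.** Suppose that $G_{\mathcal P^{(s,a)}}(\rho)\le G$ for all $(s,a)$. Then $\Gamma_t^\pi(\rho;\nu)\le G^t$ for every policy $\pi$ and every $\nu$ supported in $\operatorname{supp}\mu$.

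*Proof.* Fix an action $a$ and a history $h$ ending in $s$ with $\mathbb E_\nu w_P(h)^\alpha>0$. Let $\lambda$ be $\nu$ reweighted in proportion to $w_P(h)^\alpha$. Then

$$
\sum_{s'}\big(\mathbb E_\nu\,w_P(h,a,s')^\alpha\big)^{1/\alpha}
=\big(\mathbb E_\nu\,w_P(h)^\alpha\big)^{1/\alpha}\sum_{s'}\big(\mathbb E_\lambda P(s'|s,a)^\alpha\big)^{1/\alpha}.
$$

The last sum is at most $G$ by (3). The remaining histories contribute zero. Multiplying by $\pi[h]\,\pi(a|h)$ and summing gives $\Gamma_{t+1}^\pi\le G\,\Gamma_t^\pi$. Finally, $\Gamma_0^\pi=1$. ∎

## 4 Matching Lower Bounds

We now let each environment transmit a codeword through its transitions. The correct action afterwards depends on which environment sent the word. In this section, $c$ denotes positive constants that depend only on $\mathcal W$ and $\gamma$.

### 4.1 Lower Bounds for Every Learner

**Theorem 3 (Lower bounds).** Let $\mathcal W$ have at least two elements, and let $K$ be sufficiently large. For every learner, there are problems of type $\mathcal W$ with the following properties.

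(a) If $\theta<1/2$, both expected gaps are at least $cK^{-\theta}/\sqrt{\log K}$ on a problem with $K^{O(1)}$ states. In this problem, one deterministic stationary policy is optimal in every environment.

(b) If $\theta<1/2$ and $\Pi$ is the history-dependent class, then $\mathbb E\,\Delta_{\rm avg}\ge cK^{-\theta}/\sqrt{\log K}$ on a problem with $O(\log K)$ states.

(c) For any $\theta$, we have $\mathbb E\,\Delta_{\rm avg}\ge cK^{-1/2}$ on a problem with three states.

*Proof.* We use the actions $\pm1$, and any further action duplicates $+1$. There are two absorbing states, *good* and *bad*. The reward is $1$ at the good state and $0$ elsewhere.

Choose $W_0,W_1\in\mathcal W$ and a symbol $y^\circ$ such that $p_0=W_0(y^\circ)<p_1=W_1(y^\circ)$. Mapping $y^\circ$ to the good state and the other symbols to the bad state gives two transitions permitted by Assumption 1. Their success probabilities are $p_0$ and $p_1$.

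A *codeword* is a sequence $x=(x^1,\dots,x^t)\in\mathcal W^t$. It produces $y\in\mathcal Y^t$ with probability $x(y)=\prod_ix^i(y_i)$. For $M$ codewords indexed by $\mathbb Z_M$, a maximum-likelihood decoder $D$ has average success probability

$$
\bar p=\frac1M\sum_y\max_kx_k(y). \tag{9}
$$

For (a) and (b), take $M=4K$. By Lemma 3 below, we can fix codewords with

$$
t=O(\log K),\qquad \gamma^t\,\bar p\ge cK^{-\theta}/\sqrt{\log K}. \tag{10}
$$

Put $\beta=\gamma^{t+1}(p_1-p_0)$. The population is uniform on $M$ environments. Environment $k$ has a label $\sigma_k\in\{\pm1\}$, and its kernel depends on no other label. We draw the labels independently and uniformly. A lower bound on the resulting expected gap then holds for some fixed labeling. Each environment appears in the training sample with probability at most $K/M=1/4$.

(a) The states are the pairs $(u,y_{1:i})$ with $u\in\mathbb Z_M$ and $0\le i<t$, decision states $z_j$ for $j\in\mathbb Z_M$, and the two absorbing states. The initial state is $(u,\emptyset)$ with $u$ uniform.

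Regardless of the actions, environment $k$ draws the successive symbols from the codeword $x_{k+u}$. On drawing the last symbol, it moves to $z_{D(y)-u}$. At $z_j$, it succeeds with probability $p_1$ if $j=k$ and the action is $\sigma_k$. Otherwise it succeeds with probability $p_0$. This problem has type $\mathcal W$ and $K^{O(1)}$ states.

Since $k+u$ is uniform, each environment $k$ reaches $z_k$ with probability exactly $\bar p$. The policy $z_j\mapsto\sigma_j$ is optimal in every environment, with the common return $v^\star=\gamma^{t+1}p_0+\beta\bar p$. Hence the two gaps coincide. For any policy, the loss in environment $k$ equals

$$
\beta\cdot\Pr(\text{the policy reaches }z_k\text{ and plays }-\sigma_k).
$$

If $k$ is not in the training sample, then $\sigma_k$ is independent of the learned policy and of the history up to this action. The expected loss is then $\beta\bar p/2$. The expected gap is therefore at least $\beta\bar p/4$, and (10) proves (a).

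(b) Now the state records only the time and the last symbol, which takes $t|\mathcal Y|+3$ states. From a fixed initial state, environment $k$ draws symbols from $x_k$. At time $t$, it succeeds with probability $p_1$ if the action is $\sigma_k$, and with probability $p_0$ otherwise.

Let $\bar a(y)\in[-1,1]$ be the mean action of a policy after the symbols $y$, and let $S(y)=\sum_k\sigma_kx_k(y)$. Then

$$
J(\pi)=v_0+\frac{\beta}{2M}\sum_y\bar a(y)S(y),\qquad v_0=\gamma^{t+1}\,\frac{p_0+p_1}{2}. \tag{11}
$$

The optimal policy makes each summand equal to $|S(y)|$. Put $n(y)=(\sum_kx_k(y)^2)^{1/2}$. Khintchine's inequality gives $\mathbb E|S(y)|\ge n(y)/\sqrt3$.

Let $S'(y)$ be the part of $S(y)$ that comes from sampled environments. The other labels have conditional mean zero. The learned policy therefore satisfies

$$
\mathbb E[\bar a(y)S(y)]=\mathbb E[\bar a(y)S'(y)]\le\big(\mathbb E\,S'(y)^2\big)^{1/2}\le n(y)/2 .
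$$

Since $n(y)\ge\max_kx_k(y)$, the expected gap is at least $(1/\sqrt3-1/2)\,\beta\bar p/2$. Now (10) proves (b).

(c) Take one decision state and two environments, labeled $\sigma=\pm1$. Action $\sigma$ succeeds with probability $p_1$, and the other action succeeds with probability $p_0$. Consider the two populations with $\Pr(\sigma=1)=1/2\pm\epsilon$, where $\epsilon=1/(8\sqrt K)$.

The relative entropy between the two laws of the sample is at most $16K\epsilon^2=1/4$. By Pinsker's inequality, the learned policy takes the wrong action with probability at least $1/4$ under one of the populations. That action costs $2\epsilon\gamma(p_1-p_0)$. ∎

**Lemma 3.** Suppose that $\theta<1/2$, and let $\lambda$ be a finitely supported maximizer in (3) at $\rho=\theta$. For every sufficiently large $M$, there is $t=O(\log M)$ such that $M$ independent codewords drawn from $\lambda^{\otimes t}$ satisfy

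$$
\gamma^t\,\mathbb E\,\bar p\ge cM^{-\theta}/\sqrt{\log M}.
$$

*Proof.* Let $\alpha=1/(1-\theta)$ and $g(y)=(\mathbb E_\lambda W(y)^\alpha)^{1/\alpha}$. Symbols with $g(y)=0$ never occur, and we discard them. Since $\gamma G_{\mathcal W}(\theta)=1$, the vector $q=\gamma g$ is a distribution. Define

$$
u(W,y)=\big(W(y)/g(y)\big)^\alpha,\qquad \nu(W,y)=\lambda(W)\,q(y)\,u(W,y).
$$

For each $y$ we have $\mathbb E_\lambda u(W,y)=1$, so $\nu$ is also a distribution.

The number $R=\mathbb E_\nu\log u$ is the relative entropy of $\nu$ with respect to $\lambda\otimes q$. If it were zero, every $W$ in the support of $\lambda$ would equal $g$. This would give $\sum_yg(y)=1$, whereas the sum is $1/\gamma$. Hence $R>0$.

Set $t=\lceil(\log M)/R\rceil$ and $U(x,y)=\prod_iu(x^i,y_i)$. Under $\nu^{\otimes t}$, the variable $\log U$ is a sum of $t$ independent, identically distributed, bounded terms. Its mean $tR$ lies in $[\log M,\log M+R]$.

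By the Berry–Esseen theorem, for a large enough constant $b$ and all large $t$, this sum lies in $[tR,tR+b]$ with probability at least $c/\sqrt t$. If the terms have zero variance, the probability is $1$. With $B=e^{R+b}$, we obtain

$$
\nu^{\otimes t}(M\le U\le BM)\ge c/\sqrt t .
$$

For $y\in\mathcal Y^t$, let $\xi(y)=\lambda^{\otimes t}\{x:M\le U(x,y)\le BM\}$. Markov's inequality gives $M\xi(y)\le1$. Since $U$ is the density of $\nu^{\otimes t}$ with respect to $(\lambda\otimes q)^{\otimes t}$,

$$
BM\sum_yq^{\otimes t}(y)\,\xi(y)\ge c/\sqrt t. \tag{12}
$$

For fixed $y$, some codeword has $U(x_k,y)\ge M$ with probability at least $1-(1-\xi(y))^M\ge M\xi(y)/2$. Also,

$$
\gamma^t\,x_k(y)=q^{\otimes t}(y)\,U(x_k,y)^{1/\alpha}.
$$

By (9) and (12), it follows that

$$
\gamma^t\,\mathbb E\,\bar p\ge M^{1/\alpha-1}\sum_yq^{\otimes t}(y)\,\frac{M\xi(y)}2\ge\frac{c\,M^{-\theta}}{2B\sqrt t}.
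$$

This proves the lemma. ∎

### 4.2 The Benefit of a Robust Update

The usual FRL-EH objective is the training average $K^{-1}\sum_k\mathcal L(\pi|P_k)$. We next show that even its exact maximizer can generalize polynomially worse than FedEQ.

**Theorem 4 (Separation).** Let $\theta<1/2$, and let $\Pi$ be the history-dependent class. For all sufficiently large $K$, there is a problem of type $\mathcal W$ with $O(\log K)$ states on which the following hold.

- Every maximizer of the training average has $\mathbb E\,\Delta_{\rm avg}\ge cK^{-\theta}/\sqrt{\log K}$.
- FedEQ has $\mathbb E\,\Delta_{\rm avg}\le c_TK^{-1/2}+5/K$.

*Proof.* Use the states and transitions of Theorem 3(b), with $t$ and $\lambda$ from Lemma 3 for $M=K$. The population now draws a codeword from $\lambda^{\otimes t}$ and an independent uniform label. The symbols say nothing about the label, so every policy that follows this branch has population return $v_0$.

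By the computation in (11), the best training return on this branch is $v_0+\beta Z/(2K)$, where

$$
Z=\sum_y\Big|\sum_{k=1}^K\sigma_kx_k(y)\Big|\le K .
$$

Khintchine's inequality and Lemma 3 give

$$
\mathbb EZ\ge K\,\mathbb E\bar p/\sqrt3\ge c\,\gamma^{-t}K^{1-\theta}/\sqrt{\log K}.
$$

Replacing one agent changes $Z$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le2K$. Since $\theta<1/2$, Chebyshev's inequality gives $\Pr(Z>\mathbb EZ/2)\ge1/2$ for large $K$.

Put $\epsilon=\beta\,\mathbb EZ/(4K)\le\beta/4$. Modify action $-1$ at the initial state so that it leads to a new absorbing state with reward $(v_0+\epsilon)/\gamma\le1$. This action has return $v_0+\epsilon$ and is optimal for the population. When $Z>\mathbb EZ/2$, every maximizer of the training average rejects it and loses $\epsilon\ge cK^{-\theta}/\sqrt{\log K}$.

The optimal policy generates the same history law in every environment, so its $\Gamma_i^\pi$ equals $1$ at every time $i$. Theorem 2(a) with $\rho=1/2$ gives the bound for FedEQ. ∎

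**Remark 2 (Fixed state spaces).** The hard problems must grow with $K$. Let $d=|\mathcal S|^2A$. A kernel maximizing $w_P(h)$ can be chosen from the transition counts of $h$ alone, and there are at most $\binom{t+d-1}{t}$ count vectors. Thus

$$
\sum_{h\in\mathcal H_t}\pi[h]\max_Pw_P(h)\le\binom{t+d-1}{t}.
$$

The Cauchy–Schwarz inequality gives the same bound for $\Gamma_t^\pi(1/2;\mu)^2$. By Theorem 2(a) and Jensen's inequality, FedEQ satisfies, for every population,

$$
\mathbb E\,\Delta_{\rm avg}\le c_T\,(1-\gamma)^{-(d-1)/2}K^{-1/2}+5/K .
$$

Theorem 3(b) shows that the slower rate can nevertheless persist until $K$ is exponential in the number of states.

## 5 Exponents of Specific Covering Sets

For $\omega\in(0,1)$ and $p\in\Delta([N])$, let $\mathcal W_p=\{(1-\omega)p+\omega q:q\in\Delta([N])\}$. These are the local sets in (2). Put

$$
\Lambda=\log\Big(1+\frac{1-\gamma}{\gamma\omega}\Big).
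$$

**Corollary 1.** Let $N\ge2$.

(a) If $p$ is uniform and $b=(1-\omega)/N$, then

$$
G_{\mathcal W_p}(\rho)=N^\rho\big[(b+\omega)^\alpha+(N-1)b^\alpha\big]^{1/\alpha}.
$$

In particular, $\theta=1/2$ if and only if $(N-1)\omega^2\le\gamma^{-2}-1$.

(b) If the population lies in a covering set (2) with $|\mathcal N^s|\le N$ for all $s$, then Theorem 2(b) applies with $\rho=\min\{1/2,\Lambda/\log N\}$. If $N\ge3$ and $p$ is a point mass, the exponent of $\mathcal W_p$ is at most $\Lambda/\log(N-1)$.

(c) Suppose that every member of each $\mathcal P^{(s,a)}$ has $\chi^2$-divergence at most $\chi>0$ from $\bar P(\cdot|s,a)$. Then, for any number of neighbors, Theorem 2(b) applies with $\rho=\min\{1/2,\ \log(1/\gamma)/\log(1+\chi)\}$.

*Proof.* (a) Hölder's inequality bounds the sum in (3) by $N^\rho(\mathbb E_\lambda\sum_yW(y)^\alpha)^{1/\alpha}$. By convexity, the inner sum is largest when $q$ is a point mass. The uniform distribution over point masses attains both bounds. At $\rho=1/2$, the formula gives $G^2=1+(N-1)\omega^2$.

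(b) For every $p$, the inequalities of Minkowski and Hölder give $G_{\mathcal W_p}(\rho)\le1-\omega+\omega N^\rho$. If $p$ is a point mass, let $q$ be a uniformly random point mass on the other $N-1$ symbols. This gives $G_{\mathcal W_p}(\rho)\ge1-\omega+\omega(N-1)^\rho$. Comparing both expressions with $1/\gamma$ proves the claims.

(c) Write $p=\bar P(\cdot|s,a)$. Two applications of Jensen's inequality give

$$
\sum_y\big(\mathbb E_\lambda W(y)^\alpha\big)^{1/\alpha}\le\Big(\mathbb E_\lambda\sum_yW(y)\Big(\frac{W(y)}{p(y)}\Big)^{\alpha-1}\Big)^{1/\alpha}\le(1+\chi)^\rho .
$$

The right side is at most $1/\gamma$ for the stated $\rho$. ∎

For example, take $\gamma=0.99$ and a uniform center on ten neighbors. The exponent is $1/2$ up to $\omega\approx0.047$. It falls to about $0.21$ at $\omega=0.1$ and to about $0.07$ at $\omega=0.2$.

**Remark 3 (The neighbor restriction).** For unrestricted contamination [5], no vanishing bound can be independent of the state space. In Theorem 3(a), take $t=1$ and let codeword $k$ output $k$ with probability $\omega$ and a common blank symbol otherwise. Then $\bar p\ge\omega$, and we may take $p_1-p_0=\omega$. Both expected gaps are at least $\gamma^2\omega^2/4$ for every $K$.

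**Remark 4 (Expectiles).** The deep algorithms of [1] replace the minimum over neighbors by an expectile at a level $\tau\in(0,1/2)$. Consider the version in which the expectile is taken under $\bar P(\cdot|s,a)$. It equals the smallest expectation over densities whose largest and smallest values have ratio at most $L=(1-\tau)/\tau$ [21].

A density with values in $[z,Lz]$ has variance at most $(Lz-1)(1-z)\le(L-1)^2/(4L)$. A population inside the resulting covering set therefore satisfies Corollary 1(c) with

$$
\chi=\frac{\omega^2(1-2\tau)^2}{4\tau(1-\tau)}.
$$

Its exponent stays bounded away from zero as the neighborhoods grow.

**Remark 5 (Centering at the mean).** For the average gap and a center $p$ of full support, Theorem 3(a) remains true when $\bar P$ must equal the population mean. Give the $M$ environments total mass $\eta=\min_yp(y)$, and give the remaining mass to one additional environment.

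At each symbol-drawing state, this environment uses $q=(p-\eta\bar q)/(1-\eta)$, where $\bar q$ is the average choice of the others. The mean row is then $p$. At the decision states, it always succeeds with probability $p_0$.

Choose $W_0=p$, and choose $W_1$ so close to $p$ that $p_0\ge(1-\omega)p_1$ and $1-p_1\ge(1-\omega)(1-p_0)$. Every environment then satisfies (2) with $\bar P=\mathbb E_\mu P$. The additional environment reveals no label, and all policies have the same return in it. The lower bound thus loses only a constant factor.

## 6 Conclusions

For independently sampled environments with finite state spaces of unrestricted size, the Rényi capacities of the local covering set and the discount factor determine the minimax exponent for the average return. The usual exponent $1/2$ holds exactly when $\gamma\,G_{\mathcal W}(1/2)\le1$. Beyond this threshold, the average gap and the worst-case shortfall share the smaller exponent (4). Capacity therefore gives a precise statistical meaning to the breadth of a covering set. FedEQ attains the average-return rate by setting its robustness level from the effective number of agents at each history.

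The logarithmic factors remain open, as does the exact worst-case rate when $\theta=1/2$. It is also open whether the rate of FedEQ can be attained with small messages and practical running time.
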